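# Learning to Match When Matches Move the Market: A Tight Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Markov matching markets in which a match changes the state of the matched agent, as a ride changes the location of a driver. Riders arrive according to a random context shared by the whole market, and a planner maximizes social welfare. With unlimited computation, the planner can learn with $\tilde O(\sqrt K)$ regret over $K$ episodes. In polynomial time, it can secure a $1/n$ fraction of the optimal welfare of $n$ drivers by using only the best driver. We prove that this trivial guarantee is essentially optimal. For every $\varepsilon>0$, no polynomial-time learner secures an $n^{-1+\varepsilon}$ fraction, unless Clique has a randomized fixed-parameter algorithm. This holds even if the model is known, the context is a fair coin, the horizon is polylogarithmic, and an optimal policy is stable at every step. It also holds in the large-market limit, where planning is a convex problem.

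## 1 Introduction

Online platforms must learn what their users value while the market changes around them. Min et al. (2022) introduced Markov matching markets to study this problem. In their model a planner steers a Markovian context, and the agents form a stable matching with transfers at each step. They showed that optimistic value iteration, combined with maximum weight matching, has sublinear regret under linear function approximation.

Their model assumes that today's matching has no effect on tomorrow's market. Ride-hailing, their motivating application, violates this assumption. A ride takes the driver to the rider's destination, and deployed dispatch systems use reinforcement learning largely to account for this effect (Qin et al., 2020). We ask whether one can still learn to match efficiently when matches move the agents.

There are good reasons to expect so. If demand is deterministic, optimal dispatch is a minimum cost flow problem. If matched drivers leave and arrivals are independent, simple algorithms obtain half of the optimum. If the market is large, individual drivers become negligible and planning is convex, even with common shocks such as weather. One might therefore hope for a near-optimal algorithm in large markets, or at least a constant-factor approximation.

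We show that neither exists, under a standard complexity assumption. Consider a market with $n$ drivers, and let every agent be replicated any number of times. One policy is to route the copies of the single best driver and leave everyone else idle. It obtains at least $1/n$ of the optimal welfare. **No efficient learner improves this guarantee by a factor of $n^\varepsilon$.**

The main difficulty is that a market has very little computational structure. Each driver walks through a network of polynomial size, so her location holds only logarithmically many bits. She cannot copy another driver's state. In a large market, drivers can also split freely among routes, so indivisibility is of no use in a reduction.

We overcome this with a sketch that stores past shocks in the joint position of the fleet. A driver can be asked to guess a past shock that her own location no longer records. Correct guesses keep the fleet spread out. An incorrect guess sends her into a small set of locations, where drivers compete for the same few riders. The fleet can then verify an interactive proof, with the planner as the prover.

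Our contributions are as follows.

- We determine, up to a factor $n^{\varepsilon}$, the best welfare guarantee of an efficient learner in Markov matching markets with moving agents (Theorems 5.2 and 5.3).
- We prove the lower bound in two minimal settings. In one, drivers move only with riders and the context is a fair coin. In the other, drivers move freely on two-way roads and there is only one round of matching.
- We show that the obstacle is purely computational, since a simple optimistic algorithm attains $\tilde O(\sqrt K)$ regret when given an exact planner (Proposition 4.1).

## 2 Related Work

Learning stable matchings from bandit feedback has been studied without transfers (Liu et al., 2020) and with transfers (Jagadeesan et al., 2021). Min et al. (2022) added a controlled Markov context. Recent work applies reinforcement learning to richer matching dynamics (Okada et al., 2026; Zong et al., 2026). Computational–statistical gaps are known for reinforcement learning with linear value functions (Kane et al., 2022). Our gap arises in an explicitly described market, with no function approximation.

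Much of the theory of ride-hailing rests on flow relaxations. These give optimal or asymptotically optimal policies when aggregate demand is predictable (Braverman et al., 2019; Özkan and Ward, 2020; Banerjee et al., 2022; Ma et al., 2022). With common shocks, the relaxation depends on the history of shocks. It remains the basis of equilibrium pricing (Cashore et al., 2022) and of asymptotically optimal control (Brown and Zhang, 2022). We show that such a relaxation cannot in general be approximated efficiently.

The closest lower bound is due to Papadimitriou et al. (2021). In their ride-hailing problem, matched drivers leave. They prove that it is PSPACE-hard to approximate the optimal online policy within some constant close to one, and they give a $0.51$-approximation. For general stochastic programs, Dyer and Stougie (2006) and Hanasusanto et al. (2016) prove hardness at very high accuracy or with decision-dependent probabilities. Approximation schemes exist for a fixed number of stages (Swamy and Shmoys, 2012) and, with additive error, for sparse packing problems under general correlations (Cetin et al., 2025). We know of no earlier super-constant hardness of approximation for a fractional single-commodity flow problem with exogenous randomness.

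Our proof uses several known ideas. Condon et al. (1997) used interactive proofs to show that stochastic problems are hard to approximate. We use the sum-check protocol of Lund et al. (1992), with the small-grid extension of Babai et al. (1991), to count cliques; see also Goldreich and Rothblum (2018). Auditing guesses is a form of memory checking (Blum et al., 1994). The layout of our sketch is a Ruzsa–Szemerédi graph with induced matchings of linear size (Ruzsa and Szemerédi, 1978; Fischer et al., 2002), as in streaming lower bounds for matching and rank (Goel et al., 2012; Assadi et al., 2017). Sharing one table among many tests was suggested by amortized conditional disclosure of secrets (Applebaum et al., 2017). The new ingredient is a sketch that converts an incorrect guess into congestion.

## 3 Preliminaries

### 3.1 Markov Matching Markets with Moving Agents

**Definition 3.1 (Market with moving agents).** A market consists of:

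- a horizon $H$ and a Markov chain $C_h\sim\mathbb P_h(\cdot\mid C_{h-1})$ on a finite set $\mathcal C$ of contexts, started from a fixed $C_0$;
- a finite set of zones, joined by a possibly empty set of two-way roads;
- $n$ drivers, each with a starting zone;
- a finite set $\mathcal J$ of riders, each with an origin and a destination, and a subset $J_h(C)\subseteq\mathcal J$ for each step and context;
- utilities $u_h(C,j)$ for a driver who serves rider $j$ and $v_h(C,j)$ for that rider, with surplus $w_h=u_h+v_h\in[0,1]$.

Its size $N$ is the total number of steps, contexts, zones, roads, drivers and riders.

At step $h$, the context $C_h$ is revealed and the riders in $J_h(C_h)$ appear for that step only. The planner chooses a matching, in which a rider can be paired only with a driver at the rider's origin. Each matched driver moves to her rider's destination. Each unmatched driver either stays or is sent along one road at no cost. Transfers sum to zero, so welfare is the total surplus of the matches.

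A matching admits stable transfers if and only if it has maximum weight (Shapley and Shubik, 1971). We call a policy *myopically stable* if it selects such a matching at every step. We do not require this of the learner, and the planner has no control over the context. Both choices only strengthen our lower bound.

### 3.2 The Reinforcement Learning Problem

**Policies and Value Functions.** For an integer $\sigma\ge1$, the *$\sigma$-replica* has $\sigma$ copies of every driver and rider, all facing the same context. A policy $\pi$ chooses the actions at step $h$ from $C_1,\dots,C_h$ and its own randomness. Let $V^\pi_\sigma$ be its expected welfare in the $\sigma$-replica, divided by $\sigma$. Set
$$V^\star_\sigma=\max_\pi V_\sigma^\pi,\qquad V^\star_\infty=\sup_{\sigma}V^\star_\sigma .$$

**The Large-Market Limit.** Introduce a variable for the mass of drivers making each move after each history of contexts. Impose flow conservation and a unit capacity for each rider present, and maximize expected surplus. This linear program has value $V_\infty^\star$. Indeed, every policy gives a feasible point, and a rational optimal point becomes a policy when $\sigma$ clears its denominators. The program is convex, but its size is exponential in $H$.

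**Feedback and Regret.** The learner interacts with the $\sigma$-replica for $K$ episodes. It knows everything except the transition probabilities and the utilities. As in Min et al. (2022), it observes the utilities of matched agents with independent $1$-subgaussian noise. If it uses $\pi_k$ in episode $k$, its *$\alpha$-regret* is
$$R_\alpha(K)=\alpha K V^\star_\sigma-\mathbb E\sum_{k=1}^K V_\sigma^{\pi_k}.$$
The usual regret is the case $\alpha=1$. A learner is *efficient* if it runs in time polynomial in $N$, $\sigma$ and $K$.

## 4 Method: Optimism with a Planning Oracle

This section gives the upper bounds, which use standard arguments.

### 4.1 A Meta Algorithm

An *$\alpha$-planner* takes a fully specified market and returns a policy with $V^\pi_\sigma\ge\alpha V_\sigma^\star$. Let $\iota=\log(2N^3K^2)$.

**Algorithm 1.** In each episode $k$:

1. Let $\hat{\mathbb P}$ be the empirical transition probabilities, with unvisited rows chosen arbitrarily.
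2. For each triple $(h,C,j)$, take one observed surplus from each of the $t$ earlier episodes in which $j$ was served at step $h$ in context $C$. Let $\hat w_h(C,j)$ be their mean plus $2\sqrt{\iota/t}$, truncated to $[0,1]$. If $t=0$, let it be $1$.
3. Execute the policy $\pi_k$ that the planner returns for $(\hat{\mathbb P},\hat w)$.

**Proposition 4.1 (Proof in Appendix A.1).** With an $\alpha$-planner, Algorithm 1 satisfies $R_\alpha(K)=O(N^4\sqrt{K\iota})$.

### 4.2 Two Planners

Dynamic programming over the positions of all drivers is a $1$-planner. It gives sublinear regret but takes exponential time. At the other extreme, a planner can ignore all drivers but one.

**Proposition 4.2 (Proof in Appendix A.2).** There is a polynomial-time $(1/n)$-planner that uses only the copies of a single driver.

Thus sublinear $\alpha$-regret is attainable with $\alpha=1$ inefficiently, and with $\alpha=1/n$ efficiently.

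## 5 Case Study: Ride-Hailing with Common Shocks

### 5.1 Model Assumptions

We consider two restricted classes of markets. In both, every surplus is $0$ or $1$.

**(A) Movement by matching.** There are no roads, so drivers move only with riders. The contexts are independent fair bits.

**(B) Movement by repositioning.** Drivers travel freely on the roads, and riders appear only at the last step.

We use the following complexity assumption.

**Assumption 5.1.** There is no computable function $f$ and bounded-error randomized algorithm that decides, in time $f(r)\nu^{O(1)}$, whether a graph on $\nu$ vertices contains an $r$-clique.

This is the randomized form of $\mathrm{FPT}\neq\mathrm{W}[1]$ (Downey and Fellows, 1995). It follows from the randomized exponential time hypothesis (Chen et al., 2006).

### 5.2 Theoretical Results

Our main theorem is an unconditional reduction.

**Theorem 5.2 (Welfare gap; proof in Appendix A.3).** Fix $\varepsilon\in(0,1)$ and either class (A) or class (B). There is a deterministic algorithm that, given a graph $G$ on $\nu$ vertices and an integer $r\ge2$, runs in time $f(r)\nu^{O(1)}$ for a computable $f$. It outputs a market in that class with $H\le(\log_2 n)^3$ and the following properties.

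1. If $G$ has an $r$-clique, then $V_\sigma^\star=n$ for every $\sigma$. A myopically stable policy attains this value with probability one.
2. If $G$ has no $r$-clique, then $V_\infty^\star\le n^{\varepsilon}$.

The size satisfies $N\le n^{1+\varepsilon}$ in class (A) and $N\le n^5$ in class (B). The number $n$ can be required to exceed any given constant.

**Theorem 5.3 (Regret of efficient learners; proof in Appendix A.4).** Suppose Assumption 5.1 holds. Fix $\varepsilon\in(0,1)$, constants $a,c>0$, and either class. Let $\alpha=n^{-1+\varepsilon}$. No efficient learner satisfies
$$R_\alpha(K)\le N^a\big(K^{1-c}+K\sigma^{-c}\big)\tag{1}$$
for all markets in the class and all $\sigma$ and $K$, even if it is given the transition probabilities and utilities. In class (A), the same holds with $\alpha=N^{-1+\varepsilon}$.

By Propositions 4.1 and 4.2, the exponent $-1$ is optimal in both $n$ and $N$. The second term in (1) permits regret that is linear in $K$ and vanishes only as the market grows. The theorem therefore also rules out efficient algorithms that are asymptotically optimal in large markets at a polynomial rate.

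The hardness does not come from a conflict between stability and welfare. In case 1 of Theorem 5.2, a myopically stable policy is optimal, so the lower bound also holds against the best myopically stable policy.

The horizon is close to the shortest possible. In class (A) with $H=O(\log N)$, the linear program of Section 3.2 has polynomial size.

## 6 Proof Sketch

### 6.1 Spreading Out Versus Crowding

We first describe the problem faced by one driver. A *program* of length $H_0$ has disjoint layers of states $Z_0,\dots,Z_{H_0}$. For each $z\in Z_{h-1}$ and bit $c$, it has a nonempty menu $\Gamma(z,c)\subseteq Z_h$. Its *size* is the number of states plus the number of *transitions* $(z,c,z')$ with $z'\in\Gamma(z,c)$.

Let $\omega=(\omega_1,\dots,\omega_{H_0})$ be independent fair coins. A *strategy* moves a walker from $z_{h-1}$ to some $z_h\in\Gamma(z_{h-1},\omega_h)$. It may use $\omega_1,\dots,\omega_h$ and private randomness independent of $\omega$. Its memory and computation are unrestricted. All walkers see the same coins.

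**Lemma 6.1 (Crowding; proof in Appendix B.2).** Fix an integer $D\ge2$. Given $G$ and $r$, one can construct in time $f(r)\nu^{O(1)}$ a program with $n$ start states, $n$ end states, size at most $n^{1+1/D}$ and length $H_0<(\log_2n)^3$. Here $n$ is a power of two, which can be required to exceed any given constant. The program has the following properties.

1. If $G$ has an $r$-clique, there are strategies, one for each start state, whose walkers occupy distinct states at every step, for every $\omega$.
2. Otherwise, there is a set $B(\omega)$ of at most $n^{4/D}$ end states, depending only on $\omega$, such that every strategy from every start state ends outside $B(\omega)$ with probability at most $1/n$.

Place one driver at each start state and one rider at each end state. In the first case every rider can be served. In the second, almost the whole fleet competes for the riders in $B(\omega)$.

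### 6.2 Storing Past Shocks in the Fleet

The program verifies a sum-check proof that $G$ has a clique. The walker's choices are the prover's messages, and the coins are the challenges. The verifier must remember $r$ blocks of challenges $\xi_1,\dots,\xi_r$, each of $O(\log\nu)$ bits. Keeping them all in the state would require $\nu^{\Omega(r)}$ states, which is too many.

Instead, each walker carries a label $s$, and different walkers start with different labels. As each block arrives, the walker combines it with her label and adds the result to a small table.

**Lemma 6.2 (Sketch; proof in Appendix B.1).** Let $D\ge2$, let $\ell$ be a positive multiple of $D^r$, and let $\Xi$ be a set with $2\le|\Xi|\le2^{\ell/D}$. There are maps $\mathrm{Write}_i(s,\xi)\in\{0,1\}^{8D^2\ell}$ and $\mathrm{Read}_i(s,Y,\zeta)\in\{0,1\}^\ell$, for $i\in[r]$, $s\in\{0,1\}^\ell$ and $\xi,\zeta\in\Xi$, with the following property. Fix $\xi_1,\dots,\xi_r\in\Xi$ and $i\in[r]$, and put
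$$F_\zeta(s)=\mathrm{Read}_i\Big(s,\ \bigoplus_{i'=1}^r\mathrm{Write}_{i'}(s,\xi_{i'}),\ \zeta\Big).$$

1. The map $F_{\xi_i}$ is a permutation of $\{0,1\}^\ell$.
2. The images of the maps $F_\zeta$ with $\zeta\ne\xi_i$ together contain at most $2^{3\ell/D}$ points.

For fixed $D$, the maps can be tabulated in time $2^{O(\ell)}$.

The key feature is that the table is only $8D^2$ times as long as the label, however large $r$ is.

When the verifier needs $\xi_i$, the walker guesses a value $\zeta$. A later coin decides whether the guess is audited, and an audit replaces $s$ by $F_\zeta(s)$. A correct guess permutes the labels, while an incorrect one sends the label into a small set.

If there is no clique, then with high probability every strategy is caught in some repetition of the protocol. After the last time a walker is caught, her label undergoes only permutations determined by the coins. She therefore ends in a small set that depends only on $\omega$.

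### 6.3 From Programs to Markets

In class (A), each transition of the program is a ride with zero surplus, available only when the coin has the required value.

In class (B), the roads are always open, so a driver could follow a false sequence of coins. We prevent this with a checksum that is maintained both by the context and by the driver's location. Riders appear only where the two agree.

**Lemma 6.3 (Checksum; proof in Appendix B.3).** Let $a_1,\dots,a_{H_0}$ be independent and uniform in a finite field $\mathbb F$. Let each $a'_h\in\mathbb F$ be a function of $a_1,\dots,a_h$ and independent randomness. Set $a_0=a_0'=0$, $t_h=\sum_{l\le h}a_{l-1}a_l$ and $t'_h=\sum_{l\le h}a'_{l-1}a'_l$. Then
$$\Pr\big[a'\ne a\ \text{ and }\ (a'_{H_0},t'_{H_0})=(a_{H_0},t_{H_0})\big]\le H_0/|\mathbb F|.$$

## 7 Conclusion

When agents move and demand has common shocks, matching with no regret remains statistically easy but becomes computationally intractable. In the worst case, an efficient learner can guarantee little more than the welfare of a single driver, and replicating the market does not help.

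Our networks are not geographic, and our lower bound does not exclude quasi-polynomial time. It remains open which assumptions on the road network, such as planarity, restore efficient learning.

## A Proof of the Main Theory

### A.1 Proof of Proposition 4.1

An observed surplus has $\sqrt2$-subgaussian noise. The mean of $t$ observations therefore errs by more than $2\sqrt{\iota/t}$ with probability at most $2e^{-\iota}$. Take a union bound over the at most $N^3$ triples and all $t\le K$. With probability at least $1-1/K$, the estimates in episode $k$ satisfy
$$w\le\hat w\le w+\min\{1,4\sqrt{\iota/t}\}.\tag{2}$$
Episodes in which (2) fails contribute at most $nH$ to the regret in total.

Let $\delta_k$ be the total variation distance between the laws of the context sequence under $\mathbb P$ and $\hat{\mathbb P}$. Let $\mu_h$ and $\hat\mu_h$ be the true and empirical laws of $(C_{h-1},C_h)$, and write $\mu_h(C)$ and $\hat\mu_h(C)$ for their first marginals. Then
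$$\mu_h(C)\big[\mathbb P_h-\hat{\mathbb P}_h\big](\cdot\mid C)=\big[\mu_h-\hat\mu_h\big](C,\cdot)+\big[\hat\mu_h(C)-\mu_h(C)\big]\hat{\mathbb P}_h(\cdot\mid C).$$
Coupling the two chains step by step gives $\delta_k\le\sum_h\|\mu_h-\hat\mu_h\|_1$. By Cauchy–Schwarz, $\mathbb E\delta_k\le H|\mathcal C|/\sqrt{k-1}$ for $k\ge2$.

Write $V(\pi;\mathbb P,w)$ for the value of $\pi$ in a given model, and let $\pi^\star$ be optimal. Normalized welfare lies in $[0,nH]$. Under (2), we get
$$\alpha V^\star_\sigma\le\alpha V(\pi^\star;\hat{\mathbb P},\hat w)+nH\delta_k\le V(\pi_k;\hat{\mathbb P},\hat w)+nH\delta_k\le V(\pi_k;\mathbb P,\hat w)+2nH\delta_k .$$
The difference $V(\pi_k;\mathbb P,\hat w)-V^{\pi_k}_\sigma$ is at most the expected sum of $\min\{1,4\sqrt{\iota/t}\}$ over the triples served in episode $k$. Serving a triple increases its count $t$, so each triple contributes at most $1+8\sqrt{K\iota}$ over all episodes. Summing over $k$ proves the claim. ∎

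### A.2 Proof of Proposition 4.2

Let $U_i$ be the optimal welfare when driver $i$ is alone in the market. This is the value of a Markov decision process whose state is a context and a zone, so it is computable in polynomial time.

Under any policy for the $\sigma$-replica, the moves of one copy of $i$ form a feasible randomized, history-dependent policy for that process. Hence $V_\sigma^\star\le\sum_iU_i\le n\max_iU_i$.

Let all $\sigma$ copies of the best driver follow her optimal deterministic policy, and leave the others idle. This is feasible because every rider has $\sigma$ copies. Its value is $\max_iU_i$. ∎

### A.3 Proof of Theorem 5.2

Apply Lemma 6.1 with $D=\lceil5/\varepsilon\rceil$ and $n$ sufficiently large. Set $H=H_0+1$. In both constructions, positive surplus arises only at the last step, so $V^\star_\sigma\le n$.

**Class (A).** The zones are the states of the program, with one driver at each start state. The contexts at steps $h\le H_0$ are the coins $\omega_h$. For each transition $(z,c,z')$ with $z\in Z_{h-1}$, create a rider from $z$ to $z'$ with surplus $0$. This rider is present only at step $h$, and only if $C_h=c$. At step $H$, each end state has one rider with surplus $1$. The size is at most $n^{1+1/D}+2n+H+2\le n^{1+\varepsilon}$.

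Suppose $G$ has a clique, and follow the strategies of Lemma 6.1(1). The drivers always occupy distinct zones, so they never need the same rider. All $n$ final riders are served. Every matching used has maximum weight, so the policy is myopically stable. Copying it gives value $n$ in every replica.

Suppose $G$ has no clique, and consider any policy for any $\sigma$-replica. A driver who is unmatched at a step $h\le H_0$ stays in a zone where no rider appears again. Each driver's moves, continued arbitrarily if she stalls, define a strategy for the program. By Lemma 6.1(2), the expected number of drivers who reach an end state outside $B(\omega)$ is at most $\sigma n\cdot(1/n)=\sigma$. At most $\sigma n^{4/D}$ final riders are in $B(\omega)$. Thus $V^\star_\sigma\le n^{4/D}+1\le n^\varepsilon$.

**Class (B).** Let $\mathbb F$ be the field with $n$ elements, represented as bit strings. Let $\mathrm{bit}(a)$ be the first bit of $a$. In the notation of Lemma 6.3, the context is $C_h=(a_h,t_h)$ for $h\le H_0$, and $C_H=C_{H_0}$. This is a Markov chain. The coins of the program are $\omega_h=\mathrm{bit}(a_h)$.

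The zones are the triples $(z,a,t)$, where $z$ is a state and $a,t\in\mathbb F$. One driver starts at $(z,0,0)$ for each start state $z$. A road joins
$$(z,a,t)\quad\text{and}\quad(z',a',t+aa')\qquad\text{whenever }z'\in\Gamma(z,\mathrm{bit}(a')).$$
At step $H$, one rider with surplus $1$ appears at $(z,a_{H_0},t_{H_0})$ for each end state $z$. The size is $O(n^{4+1/D})\le n^5$.

Suppose $G$ has a clique. Each driver chooses $a'_h=a_h$ and follows her strategy from Lemma 6.1(1). All riders are served, so the policy is myopically stable and has value $n$.

Suppose $G$ has no clique. To serve a rider, a driver must advance one layer at each of the first $H_0$ steps. Her route defines a sequence $a'_1,\dots,a'_{H_0}$, which we continue arbitrarily if she fails to advance.

By Lemma 6.3, she serves a rider with $a'\ne a$ with probability at most $H_0/n$. As long as she advances with $a'_h=a_h$, her moves follow a strategy for the program, whose private randomness includes the remaining bits of the $a_h$. So she serves a rider outside $B(\omega)$ with $a'=a$ with probability at most $1/n$. Summing over the $\sigma n$ drivers gives $V^\star_\sigma\le n^{4/D}+1+H_0\le n^\varepsilon$.

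Both markets can be built from the program in time polynomial in $n$. ∎

### A.4 Proof of Theorem 5.3

Suppose such a learner exists. Given $(G,r)$, apply Theorem 5.2 with $\varepsilon/4$ in place of $\varepsilon$. For either choice of $\alpha$ in the statement, $\alpha\ge n^{-1+\varepsilon/2}$.

Set $\sigma=K=\lceil(2N^a)^{1/c}\rceil$, so that the right side of (1) is at most $K$. Simulate the learner with noiseless feedback. Let $Y\in[0,n]$ be its total welfare divided by $\sigma K$.

If $G$ has an $r$-clique, then $\mathbb EY\ge\alpha n-1\ge n^{\varepsilon/2}-1$. Otherwise $\mathbb EY\le n^{\varepsilon/4}$. For large $n$, these bounds differ by at least $1$. By Hoeffding's inequality, $O(n^2)$ independent simulations distinguish the cases with probability at least $2/3$.

The simulations take time polynomial in $N$. The total time is therefore $f'(r)\nu^{O(1)}$ for a computable $f'$, contradicting Assumption 5.1. ∎

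## B Proof of Lemmas

### B.1 Proof of Lemma 6.2

Index the bits of $s$ by $\Lambda=\{0,\dots,D-1\}^r\times[\ell/D^r]$. For $x\in\Lambda$ and $i\in[r]$, let $x_i$ be the $i$-th digit of $x$. Let $x^{(i)}$ be $x$ with that digit set to zero.

**A code.** We need a map $E:\Xi\to[8D]^\Lambda$ such that the words of any two distinct elements agree in at most $\ell/D$ positions. The fraction of words that agree with a given word in at least $\ell/D$ positions is at most
$$\binom{\ell}{\ell/D}(8D)^{-\ell/D}\le(e/8)^{\ell/D}<2^{-\ell/D}.$$
Since $|\Xi|\le2^{\ell/D}$, choosing the words greedily succeeds. This takes time $2^{O(\ell)}$.

**The maps.** The table has one bit for each cell in $\Lambda\times\{0,\dots,D-1\}\times[8D]$, so it has $8D^2\ell$ bits. For each $x$ with $x_i\ne0$, the table $\mathrm{Write}_i(s,\xi)$ holds $s_x$ in the cell $(x^{(i)},x_i,E(\xi)_x)$. These cells are distinct, and all other cells hold zero. Define
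$$\mathrm{Read}_i(s,Y,\zeta)_x=\begin{cases}s_x&\text{if }x_i=0,\\ Y\big[x^{(i)},x_i,E(\zeta)_x\big]&\text{if }x_i\ne0.\end{cases}$$

**Analysis.** Let $\Lambda_0=\{x:x_i=0\}$, so that $|\Lambda_0|=\ell/D$. Fix $x\notin\Lambda_0$, and consider which bits $s_{x'}$ are added to the cell $(x^{(i)},x_i,E(\zeta)_x)$.

- If the bit comes from $\mathrm{Write}_i$, then $x'^{(i)}=x^{(i)}$ and $x'_i=x_i$, so $x'=x$. This bit is added exactly when $E(\xi_i)_x=E(\zeta)_x$.
- If it comes from $\mathrm{Write}_{i'}$ with $i'\ne i$, then $x'^{(i')}=x^{(i)}$. Comparing $i$-th digits gives $x'\in\Lambda_0$.

Hence there are linear forms $\lambda_x$, depending on $i$, $\zeta$ and $\xi_1,\dots,\xi_r$, such that
$$F_\zeta(s)_x=\begin{cases}s_x&\text{if }x\in\Lambda_0,\\ \mathbf 1\{E(\zeta)_x=E(\xi_i)_x\}\,s_x\oplus\lambda_x(s|_{\Lambda_0})&\text{if }x\notin\Lambda_0.\end{cases}$$

If $\zeta=\xi_i$, the output determines $s|_{\Lambda_0}$ and then every other bit of $s$. So $F_{\xi_i}$ is a permutation.

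If $\zeta\ne\xi_i$, the output depends only on $s|_{\Lambda_0}$ and on the at most $\ell/D$ bits at which the two codewords agree. The image of $F_\zeta$ thus has at most $2^{2\ell/D}$ points. There are at most $2^{\ell/D}$ choices of $\zeta$, which proves the second claim. ∎

### B.2 Proof of Lemma 6.1

**Parameters.** Let $L=\max\{\lceil\log_2\nu\rceil,L_0\}$, where $L_0$ is a sufficiently large computable function of $r$ and $D$. Inequalities stated "for large $L$" below are ensured by the choice of $L_0$. Put
$$b=\lceil\sqrt L\rceil,\qquad m=\lceil L/\log_2b\rceil,\qquad S=\{0,\dots,2^{\lceil3\log_2L\rceil}-1\},\qquad\Xi=S^m.$$
Then $b^m\ge\nu$, and for large $L$,
$$|\Xi|\le2^{7L},\qquad r^2bm\le|S|/2,\qquad D^r\le L.\tag{3}$$
By the prime number theorem, the interval $(|S|,2|S|]$ contains more than $rL$ primes for large $L$.

Let $\ell$ be the least multiple of $D^r$ that is at least $7DL$. Then $\ell\le8DL$, and Lemma 6.2 applies. Finally, put
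$$\beta=9D^3,\qquad n=2^{\beta\ell},\qquad T=r(r-1),\qquad\rho=2^{T+2}\beta\ell.$$

**Arithmetization.** Identify the vertices of $G$ with distinct points of the grid $\{0,\dots,b-1\}^m$, and treat the other grid points as isolated vertices. For a prime $p\in(|S|,2|S|]$, view $S$ and $\{0,\dots,b-1\}$ as subsets of $\mathbb F_p$. Let $A_p$ be the polynomial over $\mathbb F_p$ in $2m$ variables, of degree less than $b$ in each, that equals the adjacency indicator on pairs of grid points. Define
$$P_p(X_1,\dots,X_r)=\prod_{i<i'}A_p(X_i,X_{i'}),\qquad X_i\in\mathbb F_p^m.$$
This polynomial has degree less than $rb$ in each of its $rm$ variables. Its sum over the grid is the number of ordered $r$-cliques modulo $p$.

**One run.** A *run* acts on a string $s\in\{0,1\}^\ell$ and starts with a zero table $Y$. It follows a fixed schedule of steps. Each choice is made in its own step, whose coin is ignored.

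1. Choose a prime $p\in(|S|,2|S|]$ and a nonzero $y\in\mathbb F_p$.
2. For $i=1,\dots,r$, perform $m$ rounds. In each round, choose a univariate polynomial $g$ over $\mathbb F_p$ of degree less than $rb$ with $\sum_{e=0}^{b-1}g(e)=y$. Then read a uniform challenge $e'\in S$ from the next $\log_2|S|$ coins and set $y\leftarrow g(e')$. The $m$ challenges form $\xi_i\in\Xi$. After these rounds, set $Y\leftarrow Y\oplus\mathrm{Write}_i(s,\xi_i)$ and erase $\xi_i$.
3. Set $\gamma=1$. For each pair $i<i'$, choose a guess $\zeta\in\Xi$ for $\xi_i$ and then a guess $\zeta'\in\Xi$ for $\xi_{i'}$. Multiply $\gamma$ by $A_p(\zeta,\zeta')$ and erase both guesses. Immediately after each of these $T$ guesses, read an *audit coin*. At the first audit coin equal to $1$, replace $s$ by the value of $\mathrm{Read}$ at the index and guess just used, and idle for the rest of the run.
4. If no audit took place, keep $s$ when $\gamma=y$ and set $s$ to zero otherwise. In every case, erase the working registers.

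The menu in step 2 is nonempty because it contains the constant polynomial $y/b$.

Say that the walker is *caught* if an incorrect guess is audited, or if there is no audit and $\gamma\ne y$. We establish three facts about a run.

**Fact 1.** *The coins of the run determine a permutation $\Pi$ of $\{0,1\}^\ell$ and a set $Q$ with $|Q|\le2^{3\ell/D}$. A walker who is not caught ends with $\Pi(s)$. A walker who is caught ends with a string in $Q$.*

The coins determine $\xi_1,\dots,\xi_r$, whether an audit occurs, and which index $i$ is audited. If there is an audit, take $\Pi=F_{\xi_i}$ and let $Q$ be the union of images in Lemma 6.2(2). Otherwise take $\Pi$ to be the identity and $Q=\{0\}$.

**Fact 2.** *If $G$ has an $r$-clique, some strategy is never caught.*

The number of ordered cliques lies in $[1,2^{rL}]$, so it has at most $rL$ prime divisors. Choose $p$ not dividing it, and let $y$ be its residue. In each round, choose the true partial sum of $P_p$. This is the polynomial in the current variable obtained by fixing earlier variables to their challenges and summing later ones over the grid. Step 2 then ends with $y=P_p(\xi_1,\dots,\xi_r)$.

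A strategy may use all past coins, so it can make every guess correctly. An audit then does not catch it, and without an audit $\gamma=y$.

**Fact 3.** *If $G$ has no $r$-clique, every strategy is caught with probability at least $2^{-T-1}$, conditionally on its private randomness and on all coins before the run.*

Call $y$ *false* if it differs from the sum of $P_p$ over the variables not yet fixed to challenges. Initially $y$ is false, because the full sum is zero.

If $y$ is false before a round, the chosen $g$ differs from the true partial sum, since their sums over $\{0,\dots,b-1\}$ differ. The two polynomials agree at the fresh challenge with probability at most $rb/|S|$. There are $rm$ rounds. By (3), step 2 ends with $y\ne P_p(\xi_1,\dots,\xi_r)$ with probability at least $1/2$.

Now fix all coins of the run except the $T$ audit coins, in any way for which this event holds. Consider the guesses that the strategy makes when all audit coins are $0$.

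- If they are all correct, then $\gamma=P_p(\xi_1,\dots,\xi_r)\neq y$. The walker is caught when all audit coins are $0$, which has probability $2^{-T}$.
- If the $t$-th guess is incorrect, the strategy makes that same guess whenever the first $t-1$ audit coins are $0$. The walker is caught if, in addition, the $t$-th audit coin is $1$. This has probability $2^{-t}\ge2^{-T}$.

This proves Fact 3.

**The program.** The label consists of $\beta$ blocks of $\ell$ bits. The program treats the blocks one after another and applies $\rho$ consecutive runs to each, reusing the same working registers. Its states are the reachable register contents together with the step number. The start states and the end states are each indexed by the $n$ labels.

**Completeness.** Suppose $G$ has an $r$-clique, and let every walker use the strategy of Fact 2. All labels then change at the same steps and by the same permutations. They remain distinct throughout, which proves property 1.

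**Soundness.** Suppose $G$ has no $r$-clique. Fix a block, and let $\Pi_t$ and $Q_t$ be given by Fact 1 for its $t$-th run. If the walker is last caught in run $t$ of this block, the final value of the block lies in $\Pi_\rho\circ\cdots\circ\Pi_{t+1}(Q_t)$. The union of these sets over $t$ depends only on $\omega$. For large $L$, its size is at most $\rho\,2^{3\ell/D}\le2^{4\ell/D}$.

Let $B(\omega)$ be the product of these unions over the $\beta$ blocks. Then $|B(\omega)|\le n^{4/D}$. A walker ends outside $B(\omega)$ only if there is a block in which she is never caught. By Fact 3, this has probability at most
$$\beta\,(1-2^{-T-1})^\rho\le\beta e^{-2\beta\ell}\le1/n.$$
This proves property 2.

**Length, size and running time.** A run has $O(rL+r^2)$ steps. Hence $H_0=O_D(r^22^TL^2)$, which is less than $L^3\le(\log_2n)^3$ for large $L$.

A state holds the label, the table of $8D^2\ell$ bits, and at most two elements of $\Xi$, which take $14L$ bits. It also holds $g$, $p$, $y$, $\gamma$, an audit flag and the step number. These take $O(r\sqrt L\log L)\le L$ bits for large $L$. Each menu has at most $2^{7L}$ entries. Since $D^2\ell\ge56L$, the size is at most
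$$2^{\beta\ell+8D^2\ell+15L}\big(1+2^{7L+1}\big)\le2^{\beta\ell+9D^2\ell}=n^{1+1/D}.$$

The primes, the values of each $A_p$ on $\Xi^2$, the maps of Lemma 6.2 and all transitions can be listed in time $2^{O_D(L)}$. The constant in this exponent does not depend on $r$. Since $L\le\log_2\nu+1+L_0$, the running time is $f(r)\nu^{O_D(1)}$ for a computable $f$. Increasing $L_0$ makes $n$ exceed any given constant. ∎

### B.3 Proof of Lemma 6.3

Suppose the event occurs, and let $h$ be the last index with $a'_h\ne a_h$. Since $a'_{H_0}=a_{H_0}$, we have $h<H_0$. The two sequences agree after $h$, so
$$0=t'_{H_0}-t_{H_0}=(t'_h-t_h)+(a'_h-a_h)\,a_{h+1}.$$
For each fixed $h$, the element $a_{h+1}$ is uniform and independent of $(t'_h-t_h,\ a'_h-a_h)$. The probability that this equation holds with $a'_h\ne a_h$ is therefore at most $1/|\mathbb F|$. A union bound over $h$ completes the proof. ∎
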